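# Determinism Costs Function Values in the Plane

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $f:\mathbb R^2\to\mathbb R$ be $L$-smooth with initial gap at most $\Delta$, and put $q=\sqrt{\Delta L}/\varepsilon$. Li showed that a randomized algorithm finds an $\varepsilon$-stationary point with $O(q^{4/3})$ gradients and no function values. We determine how far this result can be derandomized. Every deterministic algorithm that uses $Q$ gradients and $V$ values satisfies

$$(V+1)(Q+V+1)=\Omega(q^2),$$

and $Q=O(q^2/(V+1))$ is attainable for $0\le V\le q$. Matching Li's gradient count deterministically therefore takes $\Theta(q^{2/3})$ values. The hard functions have a single critical point and equal a known convex function outside a square, which gives two further bounds for deterministic algorithms without values. Finding an $\varepsilon$-KKT point of a 1-smooth function on the unit square takes $\Omega(1/\varepsilon)$ gradients; this improves the lower bound $\Omega(\varepsilon^{-1/2})$ and matches the known upper bound. Reducing a gap bound tenfold on a planar Polyak–Łojasiewicz function of condition number $\kappa$ takes $\Omega(\kappa)$ gradients, the rate of gradient descent.

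## 1 Introduction

What would a deterministic algorithm need in order to do the work of a random line integral? For an $L$-smooth function on the plane with initial gap $\Delta$, write

$$q:=\frac{\sqrt{\Delta L}}{\varepsilon}. \tag{1.1}$$

Gradient descent reaches gradient norm $\varepsilon$ in $O(q^2)$ queries. Li (preprint) lowers this to $O(q^{4/3})$, and Zhou et al. (2026) obtain the same exponent. Both algorithms use randomness to estimate function values that the oracle withholds. One could instead supply some of those values and ask how many are needed.

The two extremes are known. With no values, deterministic algorithms need $\Omega(q^2)$ gradients (Chewi et al., 2023). With values at every query, $\Theta(q)$ queries are necessary and sufficient (Hollender and Zampetakis, 2025). The first bound, however, comes from the line, where $O(\log q)$ value-and-gradient queries solve the problem. These results leave open whether a logarithmic number of values could also replace the randomness in the plane.

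We show that polynomially many are needed. The reason is geometric:

> *value queries force a hidden valley to be narrow, and the steep walls of a narrow valley are harder to hide from gradient queries.*

Normalize $L$ and $\varepsilon$ to be of order one, so that the gap is $n\asymp q^2$. Consider a valley of length and depth $n$ whose walls have slope $s$. Its width is of order $n/s$. To escape a value query, the whole valley makes a detour of that size. To escape a gradient query, it only needs a flat terrace in its wall, and smoothness allows a terrace of size $s$. An adversary should therefore survive as long as

$$sQ+\frac ns\,V\ll n. \tag{1.2}$$

Taking $s\asymp V+1$ suggests the lower bound $Q\gtrsim n/(V+1)$.

Our main result, Theorem 5.1, confirms this calculation and matches it. For large $q$ and $V$ up to a small constant times $q$, the optimal deterministic number of gradient queries is

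$$\Theta\!\left(\frac{q^2}{V+1}\right). \tag{1.3}$$

The lower bound has three parts. First, we describe a family of valleys whose walls can be deformed without creating a stationary point. Second, an extension lemma places terraces under many queries at once, including queries that cluster at several scales. Third, a covering argument routes the valley floor past the queries, so that an adversary can build the valley from left to right while the algorithm runs.

The resulting functions have exactly one critical point, inside a known square. On the line, such a function is minimized by bisecting on the sign of its derivative. In the plane, without values or randomness, it can take order $q^2$ queries. Corollaries 5.5 and 5.6 turn this into lower bounds on the unit square and under the Polyak–Łojasiewicz (PL) inequality.

**Relation to earlier bounds.** Suppose that the $k$th derivative is $\alpha$-Hölder and put $\nu=k+\alpha$. Zhou et al. (2026, Theorem 4.1) find an $\varepsilon$-KKT point on $[0,1]^d$, for fixed $d\ge2$, deterministically with

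$$\widetilde O\big(\varepsilon^{-\max\{(d-1)/\nu,\;1/(\nu-1)\}}\big) \tag{1.4}$$

gradients, and with $O(1/\varepsilon)$ when $d=\nu=2$. For $\nu=2$, the best earlier deterministic lower exponents known to us are $1/2$ in dimension two (Vavasis, 1993) and $5-\sqrt{17}\approx0.88$ in dimension three (Ou et al., 2026). Both allow values. We prove that without values the term $1/(\nu-1)$ in (1.4) is necessary. For PL functions, the lower bound of Yue et al. (2023) uses a dimension that grows with the condition number.

**Relation to earlier techniques.** Extending a hidden path in response to queries goes back to Hirsch et al. (1989) and Vavasis (1993). Ou et al. (2026) also mask new parts of a path near old queries. Hiding a change of height between gradient queries is the idea of Chewi et al. (2023). Our terraces use the extension formula of McShane (1934), in the spirit of the cone-restricted constructions of Alberti et al. (2005), and the routing step uses the classical Vitali and ball-merging arguments. The new step is to hide an entire valley while charging the two kinds of query at different rates. The matching upper bound is a short modification of Li's algorithm, which builds on Bubeck and Mikulincer (2020) and Hollender and Zampetakis (2025).

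**Scope.** The lower bounds concern deterministic algorithms. They do not address the optimality of the exponent $4/3$ among randomized ones. Queries are exact, adaptive and nonlocal, and we have not optimized constants.

**Organization.** Section 2 defines the model and the hard functions. Section 3 constructs terraces, and Section 4 routes the valley. Section 5 proves the tradeoff and its corollaries. Section 6 discusses what remains open.

## 2 The oracle model and the hard functions

Norms without a subscript are Euclidean. The letters $c,C$ denote positive universal constants.

**Assumption 2.1 (Planar two-oracle model).** The algorithm receives $p_0\in\mathbb R^2$ and $L,\Delta,\varepsilon>0$.

- (A1) *Smoothness.* The gradient of $f:\mathbb R^2\to\mathbb R$ is $L$-Lipschitz.
- (A2) *Initial gap.* $f(p_0)-\inf f\le\Delta$.
- (A3) *Information.* A gradient query at $p$ returns $\nabla f(p)$. A value query returns $f(p)$.
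- (A4) *Accounting.* An algorithm has *budget* $(Q,V)$ if it makes at most $Q$ gradient queries and $V$ value queries. It is *correct* if it returns a point $X$, queried or not, with $\|\nabla f(X)\|\le\varepsilon$ on every admissible input.

By cutting an algorithm off, we may assume that it respects its budget and returns a point whatever answers it receives. Our lower bounds hold for stronger oracles: a gradient query may return the germ of $\nabla f$ at $p$, and a value query the germ of $f$. In particular, all higher derivatives are free.

### 2.1 A valley cut into a bowl

Fix a slope $s$ and a length $n$ with

$$s\ge6,\qquad n\ge100s^2. \tag{2.1}$$

The *bowl* is

$$B(x,y)=b(x)+\tfrac14b(y),\qquad b(t)=\sqrt{1+t^2}+\frac{t^2}{200n}.$$

It is $1/(400n)$-strongly convex and is minimized at the origin. The function $b'$ is odd and increasing, with

$$b'(1)>0.7,\qquad b'(6)>0.98,\qquad b'(7n)<1.1. \tag{2.2}$$

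Fix an even smooth probability density $\varphi$ supported in $[-1,1]$. A bar denotes convolution with $s^{-1}\varphi(\cdot/s)$ in each variable. Let $m$ be the function obtained in this way from $|t|$. It is even and convex, and $|t|\le m(t)\le\max\{|t|,s\}$.

Fix also a smooth $\chi_1$ with $\chi_1=0$ on $[0,\infty)$, $0\le\chi_1'\le1$, and $\chi_1'=1$ on $(-\infty,-1]$. The cutoff $\chi(t)=s^2\chi_1(t/s^2)$ satisfies

$$\min\{t,0\}\le\chi(t)\le\min\{t+s^2,0\}. \tag{2.3}$$

For $\xi\in[n,2n]$, the straight valley with deepest point $(\xi,0)$ is

$$h_\xi(x,z)=3|x-\xi|-3\xi-3n+s|z|.$$

For $x\le\xi$ it equals $-3x-3n+s|z|$, which does not depend on $\xi$. We allow its floor to bend and its walls to be raised.

**Definition 2.2 (Terrains).** Put $J_\xi=(-\infty,2s]\cup[\xi-2s,\xi+2s]$. A *terrain* consists of $\xi\in[n,2n]$ and Lipschitz functions $\psi:\mathbb R\to\mathbb R$ and $h:\mathbb R^2\to\mathbb R$ such that:

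- (T1) $\psi$ is 1-Lipschitz and vanishes on $J_\xi$;
- (T2) $h\ge h_\xi$, with equality whenever $x\in J_\xi$ or $|z|\le2s$;
- (T3) $|\partial_xh|\le\operatorname{sgn}(z)\,\partial_zh\le2s$ almost everywhere.

Its *terrain function* is

$$f(x,y)=B(x,y)+\chi\big(\bar h(x,\,y-\bar\psi(x))\big). \tag{2.4}$$

Condition (T3) allows a wall to be flat on an open set. It also provides a level direction of the wall that advances in $x$. The bowl rises in that direction, so the wall cannot cancel its gradient.

### 2.2 Every terrain has one critical point

**Lemma 2.3 (Terrain functions).** *There are universal constants $C_k$ such that every terrain function has the following properties.*

1. *$f$ is $C^\infty$, $\|\nabla(f-B)\|\le C_1s$, and $\|D^kf\|\le C_k$ for $k\ge2$.*
2. *$-9n\le f-B\le0$, and $f=B$ outside $[-7n,7n]^2$. In particular, $f(0)-\min f\le9n$.*
3. *$\|\nabla f\|>1/6$ outside $R_\xi=[\xi-s,\xi+s]\times[-1,1]$.*
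4. *$f$ has exactly one critical point, and $f-\min f\le14000\,n\|\nabla f\|^2$ everywhere.*
5. *$f(x,y)-\min f>0.9n$ whenever $x\le n/2$ or $f(x,y)=B(x,y)$.*

*Proof.* Write $z=y-\bar\psi(x)$, and abbreviate $\chi'(\bar h(x,z))$ to $\chi'$.

*Regularity.* The functions $\tilde h(p)=s^{-2}\bar h(sp)$ and $\tilde\psi(x)=s^{-1}\bar\psi(sx)$ are unit-scale mollifications of 3-Lipschitz functions. Their derivatives of each positive order are therefore bounded by universal constants, as are those of $\chi_1$. Since

$$s^{-2}(f-B)(sx,sy)=\chi_1\big(\tilde h(x,y-\tilde\psi(x))\big),$$

we get $\|D^k(f-B)\|=O_k(s^{2-k})$ for $k\ge1$. The derivatives of $B$ of each order $k\ge2$ are also universally bounded. This proves (1).

*Support.* We have $\bar h\ge\bar h_\xi\ge h_\xi\ge-9n$, so (2.3) bounds $f-B$. If $f\ne B$ at a point, then $h_\xi(x,z)<0$. Hence $-n<x<5n$ and $|z|<9n/s\le1.5n$. As $|\bar\psi(x)|\le|x|$, also $|y|<7n$. This proves (2).

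*Gradient size.* If $|z|\le s$, then (T2) gives

$$\bar h(x,z)=\bar h_\xi(x,z)=3m(x-\xi)-3\xi-3n+s\,m(z). \tag{2.5}$$

If also $-1\le x\le\xi+s$, this is at most $3-3n+s^2\le-s^2$. Thus

$$\chi'=1\qquad\text{when }|z|\le s\text{ and }-1\le x\le\xi+s. \tag{2.6}$$

First suppose that $x\le s$ or $|x-\xi|\le s$. Then $z=y$, and (2.5) holds for every $y$. Both terms of

$$\partial_yf=\tfrac14b'(y)+\chi'\,s\,m'(y)$$

have the sign of $y$ or vanish, so $|\partial_yf|>0.7/4>1/6$ when $|y|\ge1$. For $x\le s$ we also have $\partial_xf=b'(x)-3\chi'$. This is less than $-0.7$ if $x\le-1$. By (2.6), it is less than $-1.9$ if $-1\le x\le s$ and $|y|\le1$. This covers both strips outside $R_\xi$.

Now suppose that $x>s$ and $|x-\xi|>s$. Outside $[-7n,7n]^2$ we have $\partial_xf=b'(x)>0.98$. Inside that square, take $v_t=(1,\bar\psi'(x)+t)$ with $|t|\le1$. Then $\|v_t\|\le\sqrt5$ and

$$\langle\nabla f,v_t\rangle=\langle\nabla B,v_t\rangle+\chi'\,(\partial_x\bar h+t\,\partial_z\bar h). \tag{2.7}$$

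By (2.2), the first term lies in $(0.43,1.65)$. If $|z|\ge s$, averaging (T3) gives $|\partial_x\bar h|\le|\partial_z\bar h|$, so some $t$ makes the second term vanish. If $|z|<s$, take $t=0$. By (2.5) and (2.6), the second term is nonnegative for $x>\xi$ and equals $-3$ for $x<\xi$. In every case $\|\nabla f\|>0.43/\sqrt5>1/6$. This proves (3).

*Uniqueness and the PL inequality.* The function $f$ is coercive, and all its critical points lie in $R_\xi$. There, (2.6) shows that $f$ differs from $B+\bar h_\xi$ by a constant, so it is $1/(400n)$-strongly convex. The critical point is therefore unique, and $f-\min f\le200n\|\nabla f\|^2$ on $R_\xi$.

Outside $R_\xi$, part (2) and strong convexity of $B$ give

$$f-\min f\le B-B(0)+9n\le200n\|\nabla B\|^2+9n.$$

Here $1\le36\|\nabla f\|^2$. Also $\|\nabla B\|\le8\|\nabla f\|$, because $\|\nabla B\|<4/3$ on $[-7n,7n]^2$ and the two gradients agree elsewhere. This proves (4).

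*Depth.* By (2.3), (2.5) and (2.1),

$$f(\xi,0)\le(\xi+1.25+0.02n)+(3s-3\xi-3n+2s^2)\le-4.95n.$$

If $x\le n/2$, then $f(x,y)\ge|x|+\min\{0,-3x-3n\}\ge-4n$. Where $f=B$, it is positive. This proves (5). $\square$

## 3 Terraces hide a slope from gradient queries

Wherever $f-B$ is locally constant, a gradient query sees only the bowl. We want to flatten a wall around given points while preserving (T3) and leaving a prescribed set untouched. Separate local modifications would interfere when the points cluster. The following lemma makes all of them at once.

**Lemma 3.1 (Simultaneous terracing).** *Let $A(x,z)$ be affine with $\partial_zA=s$ and $|\partial_xA|\le s/2$. Let $P\subset\mathbb R^2$ be finite and $G\subset\mathbb R^2$ nonempty. Suppose that*

$$\#\{p\in P:\|p-g\|_\infty\le r\}\le\frac r{64s}\qquad(g\in G,\ r\ge0). \tag{3.1}$$

*Then there is a Lipschitz function $h\ge A$ that equals $A$ on $G$, satisfies $|\partial_xh|\le\partial_zh\le2s$ almost everywhere, and is constant on each square $S_p=p+[-2s,2s]^2$, $p\in P$.*

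*Proof.* Define the subadditive function

$$N(v)=\max\{0,\ v_z+|v_x|\}.$$

A *chain* is a finite sequence of points. A step of a chain is *free* if its two ends lie in a common square $S_p$. Any other step, with displacement $v$, costs $2sN(v)$. Let $d(g,u)$ be the infimum of the costs of chains from $g$ to $u$. We claim that

$$d(g,u)\ge A(u)-A(g)\qquad(g\in G,\ u\in\mathbb R^2). \tag{3.2}$$

We may assume that $A(u)>A(g)$. Then $v=u-g$ satisfies $v_z>-|v_x|/2$, and hence

$$|v_z|\le N(v),\qquad A(u)-A(g)\le sN(v). \tag{3.3}$$

Take a chain from $g$ to $u$, and assign each free step to a square containing its ends. If a square is used twice, replace those two steps and everything between them by one free step. This shortens the chain without increasing its cost. We may thus assume that its $k$ free steps use distinct squares.

Let $T$ be the sum of $N$ over all steps, free or not. Then $T\ge N(v)$. Each free step contributes at most $8s$ to $T$, so the cost is at least $2s(T-8sk)$.

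To bound $k$, let $g+e$ be any point of the chain. Subadditivity gives $N(e)\le T$ and $N(v-e)\le T$. Together with (3.3), these imply

$$-2T\le v_z-T\le e_z\le T,\qquad|e_x|\le T-e_z\le3T.$$

The centers of the $k$ squares therefore lie within $\ell_\infty$-distance $3T+2s$ of $g$. By (3.1), $64sk\le3T+2s$. If $k\ge1$ this gives $62sk\le3T$, so in all cases $8sk\le T/2$. The cost is thus at least $sT\ge sN(v)$, which proves (3.2).

Now set

$$h(u)=\inf_{g\in G}\big(A(g)+d(g,u)\big).$$

By (3.2), $h\ge A$, with equality on $G$. Appending a free step shows that $h$ is constant on each $S_p$. Appending an arbitrary step shows that

$$h(u+v)\le h(u)+2sN(v)$$

for all $u,v$. Hence $h$ is Lipschitz. At a point of differentiability, the directions $(\pm1,-1)$ give $|\partial_xh|\le\partial_zh$, and the direction $(0,1)$ gives $\partial_zh\le2s$. $\square$

The hypothesis restricts only how $P$ looks from $G$. Far from $G$, the squares may overlap and form large terraces.

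## 4 A valley can be routed past sparse queries

From now on, $P$ is a finite family of points $p=(x_p,y_p)$ with weights $w_p\ge s$. Repetitions are allowed. We write $w(S)$ for the total weight in a set $S$.

### 4.1 Clear lines and a clear route

Call $a\in\mathbb R$ *clear* for $P$ if

$$w(I\times\mathbb R)\le|I|/2500\qquad\text{for every compact interval }I\ni a. \tag{4.1}$$

Such a number is clear for every subfamily, and $|x_p-a|\ge2500s$ for all $p\in P$.

**Lemma 4.1 (Most lines are clear).** *The numbers that are not clear form an open set of measure at most $5000\,w(\mathbb R^2)$.*

*Proof.* This is the Hardy–Littlewood weak-type bound. The set is the union of the open intervals $I$ with $|I|<2500\,w(I\times\mathbb R)$. Any compact subset has a minimal finite cover by such intervals, and in a minimal cover no point lies in three of them. Summing their lengths gives the bound. $\square$

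Let $D(g,r)$ be the closed $\ell_1$-ball, or *diamond*, with center $g$ and radius $r$.

**Lemma 4.2 (Routing the floor).** *Let $a<a'$ be clear for $P\subset(a,a')\times\mathbb R$. There is a 1-Lipschitz function $\psi$, vanishing outside $(a+2s,a'-2s)$, such that every point $g$ of its graph satisfies*

$$w(D(g,r))\le r/200\qquad(r\ge0). \tag{4.2}$$

*Proof.* For $p\in P$, let $r_p>0$ be the largest $r$ with $r\le400\,w(D(p,r))$. Suppose that $g$ lies in the interior of no $D(p,r_p)$. If $D(g,r)$ contains some $p\in P$, then $r\ge r_p$, and

$$w(D(g,r))\le w(D(p,2r))<2r/400.$$

It therefore suffices to find a graph that avoids these interiors.

Examine the diamonds $D(p,r_p)$ in order of decreasing radius, and keep each one that is disjoint from those already kept. Triple the radii of the kept diamonds. Every original diamond lies in one of the enlarged ones. Let each enlarged diamond *own* the members of $P$ that it contained before enlargement. No member is owned twice, and each radius is at most $1200$ times the owned weight.

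Whenever two diamonds $D(g_1,r_1)$ and $D(g_2,r_2)$ meet, replace them by

$$D\Big(\frac{r_1g_1+r_2g_2}{r_1+r_2},\ r_1+r_2\Big).$$

This diamond contains both, and it inherits their owned points. The process ends with disjoint diamonds, each with a radius $r$ and an owned weight $W\ge s$ satisfying $r\le1200W$.

If a final diamond contained a point with $x\le a+2s$, its owned points would have abscissae in $[a,a+2s+2r]$. Then (4.1) would give

$$2500W\le2s+2r\le2402W,$$

a contradiction. The same argument applies at $a'$. So all final diamonds lie over $(a+2s,a'-2s)$.

Follow the horizontal axis. Whenever it passes through the interior of a final diamond, follow instead the boundary of that diamond on the side of the axis opposite to its center. Either side will do if the center is on the axis. Each detour consists of two segments with slopes $\pm1$. Since the diamonds are disjoint, the resulting graph avoids all their interiors. $\square$

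### 4.2 One block of the valley

Let $\ell$ be an affine function of $x$ with slope $\pm3$. A *block over $[a,a']$ with floor $\ell$* is a pair $(\psi,h)$ of Lipschitz functions, defined for $x\in[a,a']$, that satisfies (T1)–(T3) after two substitutions: $h_\xi$ becomes $\ell(x)+s|z|$, and $J_\xi$ becomes the set of $x\in[a,a']$ within $2s$ of an endpoint. Blocks are thus undeformed near their ends, so adjacent blocks fit together when their floors agree at the common endpoint.

**Lemma 4.3 (An invisible block).** *Let $a<a'$ be clear for $P\subset(a,a')\times\mathbb R$, and suppose that $\ell\ge-9n$ on $[a,a']$. There is a block over $[a,a']$ with floor $\ell$ such that, for every terrain extending it and every $p\in P$, the function $f-B$ is constant near $p$. If $w_p\ge n/s$, the constant is zero.*

*Proof.* Take $\psi$ from Lemma 4.2, and put $\hat p=(x_p,z_p)$ with $z_p=y_p-\bar\psi(x_p)$. Let

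$$G=\big\{(x,z)\in[a,a']\times\mathbb R:\ \min\{|z|,\ x-a,\ a'-x\}\le2s\big\}.$$

For $g=(x,z)\in G$ and $r\ge0$, let $W$ be the total weight of those $p$ with $\|\hat p-g\|_\infty\le r$. We claim that

$$W\le r/64. \tag{4.3}$$

We may assume that $W>0$, so that $W\ge s$. If $x$ is within $2s$ of an endpoint, (4.1) gives $2500W\le r+2s\le r+2W$. Otherwise $|z|\le2s$. Since $|\bar\psi-\psi|\le s$, each counted point then satisfies

$$|y_p-\psi(x)|\le|z_p|+|\bar\psi(x_p)-\psi(x)|\le(r+2s)+(s+r).$$

It therefore lies in $D((x,\psi(x)),3r+3s)$, and (4.2) gives $200W\le3r+3W$. Both cases imply (4.3).

Because the weights are at least $s$, the points $\hat p$ satisfy (3.1). Each is at $\ell_\infty$-distance at least $64s$ from $G$, so its square $S_{\hat p}$ lies over $(a,a')$ and on one side of $z=0$. Apply Lemma 3.1 with $A=\ell(x)+sz$ to define $h$ for $z\ge0$. This is allowed since $3\le s/2$. Apply it again after reflecting in $z=0$ to define $h$ for $z\le0$. The two halves agree on the axis and form a block.

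In any terrain extending this block, $\bar h$ equals $h(\hat p)$ on $\hat p+[-s,s]^2$. Hence $f-B=\chi(h(\hat p))$ near $p$. If $w_p\ge n/s$, then (4.3) at $g=(x_p,0)$ gives $|z_p|\ge64n/s$. Thus $h(\hat p)\ge-9n+64n>0$, and the constant is zero. $\square$

## 5 Deterministic stationary-point search in the plane

**Theorem 5.1 (The value–gradient tradeoff).** *There are universal constants $c,C,q_0>0$ such that the following hold under Assumption 2.1.*

*(a) Every correct deterministic algorithm with budget $(Q,V)$ satisfies*

$$(V+1)(Q+V+1)\ge cq^2. \tag{5.1}$$

*This remains true if $f$ is promised to be $C^\infty$, to have exactly one critical point, and to equal a known strongly convex function outside the square of side $\Delta/\varepsilon$ centered at $p_0$.*

*(b) For $q\ge q_0$ and every integer $0\le V\le q$, there is a correct deterministic algorithm with $V$ values and at most $Cq^2/(V+1)$ gradients.*

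When $(V+1)^2\le cq^2/2$, inequality (5.1) gives $Q\ge cq^2/(2(V+1))$. The two parts together prove (1.3).

*Proof idea.* The adversary maintains a vertical front. To its left the terrain is fixed, and queries are answered truthfully. To its right, every query is answered as if the function were the bowl. When the front stops being clear, the adversary moves it to the next clear line and fills the intervening strip with an invisible block. Lemma 4.1 bounds the total movement by the total weight of the queries.

### 5.1 The adversary and its accounting

**Proposition 5.2.** *Let a deterministic algorithm have budget $(Q,V)$, and let*

$$s=2\cdot10^4\,(V+1),\qquad n\ge4\cdot10^{10}\,(V+1)(Q+V+1). \tag{5.2}$$

*There is a terrain function $f$ with these parameters on which the output $X$ satisfies*

$$\|\nabla f(X)\|>1/6,\qquad f(X)-\min f>0.9n.$$

*Proof.* The parameters satisfy (2.1). Treat the output as one additional value query. Give each gradient query weight $s$ and each value query weight $n/s\ge s$. The total weight is at most

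$$sQ+\frac ns(V+1)\le\frac n{10^4}. \tag{5.3}$$

Answer the queries by the following procedure.

---

**Algorithm 1** The moving-front adversary

Start with $P=\emptyset$ and $a=0$. For $x\le0$, set $\psi=0$ and $h=-3x-3n+s|z|$. On each query $p$:

1. Let $P'$ be $P$ together with $p$. Let $a'$ be the least nonnegative number that is clear for $P'$.
2. If $a'>a$, apply Lemma 4.3 to the members of the *old* family $P$ with abscissae in $(a,a')$. Append the resulting block over $[a,a']$, with floor $-3x-3n$.
3. Replace $(P,a)$ by $(P',a')$.
4. If $x_p>a$, answer using $B$. Otherwise answer using (2.4) and the terrain built so far.

---

*The procedure is well defined.* Lemma 4.1 shows that $a'$ exists. Adding a query can only shrink the clear set, so $a'\ge a$. Both $a$ and $a'$ are clear for the old family, as Step 2 requires. No point of $[0,a')$ is clear for $P'$, so Lemma 4.1 and (5.3) give

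$$a'\le n/2. \tag{5.4}$$

In particular, the floor stays above $-9n$. In Step 4, if $x_p\le a$, then clearness gives $x_p\le a-2500s$. Formula (2.4) near $p$ then involves only the part of the terrain already built.

*Completing the terrain.* After the last query, the numbers that are not clear have measure at most $n/2$. Choose a clear $\xi\in[n,2n]$, and a clear $a''>\xi$ to the right of all queries. Use Lemma 4.3, each time with the queries lying over the interval, to append a block over $[a,\xi]$ with floor $-3x-3n$ and a block over $[\xi,a'']$ with floor $3x-6\xi-3n$. Both floors equal $h_\xi(x,0)\ge-9n$ on their intervals. For $x\ge a''$, set $\psi=0$ and $h=h_\xi$.

The finitely many pieces join continuously. Since $0$ and $\xi$ are block endpoints, we have $\psi=0$ and $h=h_\xi$ over $J_\xi$. The result is a terrain. Let $f$ be its function.

*Consistency.* Every answer computed from (2.4) is correct for $f$. A query answered using $B$ lay to the right of the front at that time. All later block endpoints are clear for a family containing it, so it lies strictly inside a later block and was included when that block was built. By Lemma 4.3, $\nabla f=\nabla B$ near that query, and $f=B$ near it if it was a value query. The algorithm therefore produces the same transcript on $f$.

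*The output.* Since $\xi$ is clear, the abscissa of $X$ differs from $\xi$ by at least $2500s$. Thus $X\notin R_\xi$, and Lemma 2.3(3) bounds its gradient. Moreover, either $X$ has abscissa at most $n/2$ by (5.4), or $f(X)=B(X)$. Lemma 2.3(5) bounds its value. $\square$

*Proof of Theorem 5.1(a).* Put $n=q^2/(324C_2)$. For a terrain function $f$, define

$$F(p)=\frac{36C_2\varepsilon^2}{L}\,f\!\left(\frac{L(p-p_0)}{6C_2\varepsilon}\right). \tag{5.5}$$

At corresponding points, $\nabla F=6\varepsilon\nabla f$. By Lemma 2.3, $F$ is $L$-smooth and has one critical point. Its initial gap is at most $9n\cdot36C_2\varepsilon^2/L=\Delta$. It equals the rescaled bowl outside a square of side $84C_2n\varepsilon/L<\Delta/\varepsilon$.

Each query to $F$ is one query of the same kind to $f$. If $n$ satisfied (5.2), Proposition 5.2 would give an input with $\|\nabla F(X)\|>\varepsilon$. So a correct algorithm must have $4\cdot10^{10}(V+1)(Q+V+1)>n$, which is (5.1). $\square$

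### 5.2 The matching algorithm

Li's algorithm is random only in how it estimates differences of $f$ along paths. We use its deterministic part in the following form.

**Proposition 5.3** (Li, Algorithm 1 and the proof of Theorem 5.1, especially (5.4), (5.7) and (5.16) there). *Assume (A1) and (A2), let $q\ge q_0$, and put $\beta=(8/9)^{1/4}$. There is a deterministic procedure with $O(\log q)$ rounds that accesses $f$ only as follows. In round $t=0,1,\dots$ it specifies a path with at most four segments and length $H_t$, and a tolerance $\eta_t$ with*

$$LH_t^2/\eta_t\le Cq^2\beta^{2t}.$$

*It requests the differences between $f$ at finitely many points of the path and $f$ at its start. If all answers are within their tolerances, it returns an $\varepsilon$-stationary point.*

*Proof of Theorem 5.1(b).* In round $t$, divide the path into

$$j_t=\max\{1,\lfloor(1-\beta)\beta^tV\rfloor\}\ge\tfrac13(1-\beta)\beta^t(V+1)$$

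arcs of equal length. If $j_t\ge2$, query the value at the start of every arc. If $j_t=1$, query no value. In both cases, the difference of $f$ between the start of each arc and the start of the path is known exactly. Over all rounds, this uses at most $V$ values.

Separately, divide the path into at most $k_t+4$ straight pieces of length at most $H_t/k_t$, and query one gradient on each. The tangential derivative is then known to within $LH_t/k_t$ along the whole path. Integrating from the start of the relevant arc gives every requested difference with error at most $LH_t^2/(j_tk_t)$. It suffices to take

$$k_t=\left\lceil\frac{LH_t^2}{j_t\eta_t}\right\rceil\le1+\frac{Cq^2\beta^t}{V+1}.$$

The total is $O(q^2/(V+1)+\log q)$ gradients, and the logarithm is absorbed because $V\le q$. $\square$

**Corollary 5.4 (The cost of derandomization).** *For large $q$, a correct deterministic algorithm with $O(q^{4/3})$ gradient queries needs $\Omega(q^{2/3})$ value queries, and $\lceil q^{2/3}\rceil$ value queries suffice.*

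### 5.3 Bounded domains and the PL inequality

A point $X\in[0,1]^d$ is an *$\varepsilon$-KKT point* of $F$ if $\langle\nabla F(X),v\rangle\ge-\varepsilon$ for every feasible unit direction $v$ at $X$. Let $k\ge1$ be an integer, $\alpha\in(0,1]$ and $\nu=k+\alpha$. Write $\mathcal F_\nu$ for the functions on the cube whose $k$th derivative is $\alpha$-Hölder with constant one.

**Corollary 5.5 (The square and the cube).** *Let $d\ge2$. Suppose that a deterministic algorithm with budget $(Q,V)$ finds an $\varepsilon$-KKT point of every $F\in\mathcal F_\nu$.*

*(a) If $\nu=2$, then $(V+1)(Q+V+1)\ge c/\varepsilon$.*

*(b) If $V=0$, then $Q+1\ge c_\nu\,\varepsilon^{-1/(\nu-1)}$, where $c_\nu>0$ depends only on $\nu$.*

*Proof.* For a terrain function $f$, put

$$F(u)=\frac{6\varepsilon}{16n}\,f\big(16n(u_1-\tfrac12),\ 16n(u_2-\tfrac12)\big).$$

Near the boundary of $[-8n,8n]^2$ we have $f=B$, and the inward normal derivative on each side is at most $-b'(8n)/4<-1/6$. An $\varepsilon$-KKT point of $F$ therefore corresponds to an interior point with $\|\nabla f\|\le1/6$.

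In both cases, $D^kf$ is $\alpha$-Hölder on $[-8n,8n]^2$ with a constant $M_\nu$ depending only on $\nu$. In (a), take $M_2=C_2$. In (b), the slope $s$ in (5.2) is an absolute constant, so Lemma 2.3(1) bounds both $D^kf$ and $D^{k+1}f$ on that square independently of $n$.

The Hölder constant of $D^kF$ is then at most $6\varepsilon M_\nu(16n)^{\nu-1}$. Choose $n$ to make this equal to one. By Proposition 5.2, this $n$ must violate (5.2), which gives both bounds. $\square$

Part (b) shows that (1.4) is optimal up to logarithms whenever $2\le d\le1+\nu/(\nu-1)$. This covers the square at every order of smoothness, and the three-dimensional cube with Lipschitz gradients.

A function is *$\mu$-PL* if $\|\nabla F\|^2\ge2\mu(F-\min F)$ everywhere. Its condition number is $\kappa=L/\mu$.

**Corollary 5.6 (Planar PL functions).** *Given $p_0,L,\mu,\Delta$, consider the task of finding $X$ with $F(X)-\min F\le\Delta/10$ for every $\mu$-PL function satisfying (A1) and (A2). Every deterministic algorithm for this task satisfies*

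$$(V+1)(Q+V+1)\ge c\kappa.$$

*For large $\kappa$ and $V\le\sqrt\kappa$, the task can be solved deterministically with $Q=O(\kappa/(V+1))$.*

*Proof.* For the lower bound, use (5.5) with $\varepsilon$ chosen so that $q^2=\kappa/100$. Lemma 2.3(4) gives

$$F-\min F\le\frac{14000\,C_2n}{L}\|\nabla F\|^2\le\frac{44q^2}{L}\|\nabla F\|^2\le\frac{\|\nabla F\|^2}{2\mu}.$$

A difference of $0.9n$ in $f$ corresponds to $\Delta/10$ in $F$. Proposition 5.2 therefore applies as before. For the upper bound, apply Theorem 5.1(b) with $\varepsilon^2=\mu\Delta/5$, so that $q^2=5\kappa$. $\square$

With this last choice of $\varepsilon$, Li's theorem solves the same task with constant probability using $O(\kappa^{2/3})$ gradients and no values.

## 6 What the tradeoff reveals

Table 1 places the derandomization cost between the two previously known extremes.

**Table 1: Deterministic gradient budgets in the plane.**

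| Gradient budget | Values necessary and sufficient |
|---|---|
| $O(q^2)$, as in gradient descent | none |
| $O(q^{2-\gamma})$, for fixed $0<\gamma<1$ | $\Theta(q^\gamma)$ |
| $O(q^{4/3})$, as in randomized trapping | $\Theta(q^{2/3})$ |
| $O(q)$, as in trapping with values | $\Theta(q)$ |

**What the result changes.** Li points out that a lower bound for one line integral does not rule out sharing information between cuts or abandoning the trap. For deterministic algorithms, Theorem 5.1 rules out a gain from either. The number of gradients that Section 5.2 spends on its first path is already, up to a constant, the complexity of the whole problem. Corollaries 5.5 and 5.6 show that the obstruction persists on a bounded domain and under the PL inequality.

**The role of the dimension.** On the line, logarithmically many values remove the polynomial cost (Chewi et al., 2023). In fixed dimension at least four, the deterministic exponent is two even with a value at every query (Ou et al., 2026). The plane lies between these cases: the valley has room to pass a value query, but each detour uses up a length comparable to its width.

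Two questions remain.

1. **What is the tradeoff for randomized algorithms?** Our terraces are placed after the queries are known. A random query can land between them, so a different construction would be needed.
2. **Do a few values help in dimension three?** The bound (5.1) holds there by adding a dummy coordinate, but the matching algorithm uses the fact that a planar cut is a path.

**Conclusion.** In the plane, $V$ function values divide the deterministic gradient cost by a factor of order $V+1$, until the two counts meet at order $q$. Replacing the random line integrals in Li's algorithm at the same gradient cost takes order $q^{2/3}$ exact values, whatever deterministic method uses them.
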